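\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ball}{\mathsf{ball}}
\newcommand{\uncut}{\mathsf{uncut}}
\newcommand{\corruption}{\mathsf{corruption}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Alg}{\textsf{Split-and-Poison}}

\title{Tight Bounds for Geometric $k$-NN Poisoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the complexity of nearly-optimal label poisoning against $k$-nearest neighbor classification in any fixed dimension $d\ge 2$. For $n$ points in $\R^d$, we compute an $\eps n$-additive approximation of the optimal poisoning deterministically in time $n\cdot 2^{O(k/\eps^{d-1})}+O(n\log n)$. The previous algorithm was randomized and doubly exponential in $k/\eps$. Under Gap-ETH our exponent is optimal up to a constant factor, in $k$ and $\eps$ simultaneously. We also obtain a multiplicative $(1-\eps)$-approximation. Our algorithms use hierarchical partitions in which every cluster has a small interface.
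\end{abstract}

\section{Introduction}

In a label poisoning attack, an adversary changes the labels of a few training examples to make a classifier err as often as possible. Most known attacks are heuristics, and come with no bound on how far they are from the best attack.

\paragraph{Why study the complexity of nearly-optimal attacks?}
If a heuristic attack does little damage, a better attack may still exist. A nearly-optimal attack bounds the worst possible damage from both sides, and so it measures the robustness of the classifier on the given data. We ask how much time such a measurement requires.

\subsection{Label Flipping against $k$-Nearest Neighbors}

Ihara Centurion et al.~\cite{source} posed the following problem. We are given a set $X$ of $n$ points in $\R^d$ with binary labels, an odd integer $k$, and a budget $m$. An \emph{$m$-poison} is a set of at most $m$ points whose labels are flipped. A point is \emph{corrupted} if, after the flips, the majority label among its $k$ nearest neighbors differs from its own original label. The \emph{corruption} of a poison is the number of corrupted points, and $\OPT_m(X)$ is its maximum over all $m$-poisons. The main theorem of~\cite{source} is a randomized algorithm with expected corruption at least $\OPT_m(X)-\eps n$ and stated running time $n\cdot 2^{2^{O(d+k/\eps)}}$.

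\subsection{Our Results}

Our main result removes one level of exponentiation in both $k$ and $1/\eps$, and uses no randomness.

\begin{theorem}\label{thm:main}
Fix $d\ge2$. On input $X\subset\R^d$ with $|X|=n$, integers $k,m$, and $\eps\in(0,1]$, the deterministic Algorithm \Alg\ computes an $m$-poison with corruption at least $\OPT_m(X)-\eps n$ in time
\[
n\cdot 2^{O(k/\eps^{d-1})}+O(n\log n).
\]
If $d$ is part of the input, the same guarantee can be achieved in time $2^{d^{O(d)}k/\eps^{d-1}}n^{O(1)}$.
\end{theorem}

For small budgets the error $\eps n$ may exceed the optimum. We can make the error relative, at the cost of a factor $\log k$ in the exponent and a quadratic dependence on $n$.

\begin{theorem}\label{thm:mult}
Fix $d\ge 2$. A randomized algorithm computes an $m$-poison with expected corruption at least $(1-\eps)\OPT_m(X)$ in time $n^2\cdot(k+1)^{O(k/\eps^{d-1})}$.
\end{theorem}

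The exponent in Theorem~\ref{thm:main} is optimal under the Gap Exponential Time Hypothesis (Gap-ETH)~\cite{dinur,MR}. We use its randomized form: for some $\delta>0$, no randomized algorithm with running time $O(2^{\delta t})$ distinguishes satisfiable 3-CNF formulas with $t$ clauses from those in which every assignment violates at least $\delta t$ clauses.

\begin{theorem}\label{thm:lower}
Fix $d\ge2$ and assume Gap-ETH. There are constants $c,k_0,\eps_0>0$ such that no algorithm achieves expected corruption at least $\OPT_m(X)-\eps n$ in time $2^{ck/\eps^{d-1}}n^{O(1)}$.

This holds even if $(k,\eps)$ is restricted to any one sequence $(k_t,\eps_t)$, computable in time $t^{O(1)}$, such that $k_t\ge k_0$ is odd, $\eps_t\le\eps_0$, and $t\le k_t/\eps_t^{d-1}\le 2t$ for all large $t$.
\end{theorem}

Thus the bound is tight for fixed $k\ge k_0$, for fixed $\eps\le\eps_0$, and along the trade-offs between them.

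Theorem~\ref{thm:main} leaves two statements of~\cite{source} unmatched. One is their running time when $d$ is unbounded. The other is their second theorem, which claims the same guarantee when a training set is poisoned and corruption is measured on a separate test set. Under standard assumptions, neither statement can hold in the generality given there.

\begin{theorem}\label{thm:dim}
Assume Gap-ETH, and let $k=3$ and $\eps=1/d$. No algorithm achieves expected corruption at least $\OPT_m(X)-\eps n$ in time $2^{d^{o(d)}}n^{O(1)}$.
\end{theorem}

\begin{theorem}\label{thm:test}
Let $d=k=3$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm computes an $m$-poison of $X_{train}$ whose expected corruption on $X_{test}$ is within $|X_{test}|/200$ of the optimum.
\end{theorem}

In the setting of Theorem~\ref{thm:dim}, Theorem~\ref{thm:main} gives the matching bound $2^{d^{O(d)}}n^{O(1)}$, while the bound stated in~\cite{source} reads $n\cdot2^{2^{O(d)}}$. Both conflicts can be traced to specific steps of~\cite{source}. The cluster size derived there is $k(\sqrt d\,2^{8k/\eps})^{d+O(1)}$, which is not $2^{O(d+k/\eps)}$ for unbounded $d$. Also, Lemma~2 there bounds the probability of separating $p$ from $q$ with $r(p)$ in the denominator, but its proof gives $\min\{r(p),r(q)\}$. These can be far apart when a test point $p$ is distant from the training set. We do not use that lemma.

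\subsection{Related Work}

We know of no approximation guarantee for this problem other than that of~\cite{source}. Vartanian, Rosenbaum and Alfeld~\cite{VRA} study attacks on $k$-NN that insert new points, and prove that problem NP-hard. Jia et al.~\cite{jia} give robustness certificates for $k$-NN.

Our algorithms build on several known tools. Miller, Teng, Thurston and Vavasis~\cite{MTTV} bounded the overlap of $k$-nearest neighbor balls and showed that they have small sphere separators. Using separators recursively for approximation goes back to Lipton and Tarjan~\cite{LT}. Our trees are a variant of the fair split trees of Callahan and Kosaraju~\cite{CK}. Discarding objects that are cut at a much larger scale than their own is the method of Erlebach, Jansen and Seidel~\cite{EJS} and of Chan~\cite{chan}; see~\cite{DGLTU,DL} for general forms of it. Theorem~\ref{thm:mult} is an adaptation of Chan's argument. That argument bounds the number of \emph{neighborhoods} crossing a cut, and each of them costs $\log k$ bits in a dynamic program. The new step in Theorem~\ref{thm:main} is to get the same bound for the number of \emph{points} through which these neighborhoods interact with a cluster.

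Lower bounds with exponent $1/\eps^{d-1}$ under Gap-ETH are known for Euclidean TSP~\cite{KNW} and, by recent work of C\'aceres, Kisfaludi-Bak and Odak~\cite{CKO}, for several problems on unit balls. They route a sparse instance through a grid, following~\cite{marx,MS,deberg}, and so do we. The new step in Theorem~\ref{thm:lower} is a gadget with $O(k)$ points that carries $\Omega(k)$ arbitrarily permuted wires along one grid edge, even in the plane.

\subsection{Notation}

Let $[t]=\{1,\dots,t\}$, and let $\ball(p,r)$ denote a closed Euclidean ball. The points of $X$ are distinct, and $k<n$. For $x\in X$, let $N(x)$ be its $k$ nearest neighbors in $X\setminus\{x\}$, with ties broken arbitrarily once and for all. We write $N[x]=N(x)\cup\{x\}$ and $N(T)=\bigcup_{x\in T}N(x)$. We call a point a \emph{target} when we are concerned with whether it is corrupted. For $T,Y\subseteq X$, let $\corruption(T,Y)$ be the number of targets in $T$ corrupted by the poison $Y$. Neighbors are always taken in the whole of $X$.

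Let $\gamma(x)=\max_{p\in N(x)}\|x-p\|$ and $B_x=\ball(x,\gamma(x))$. The ball $B_x$ contains at least $k+1$ points of $X$, and its interior contains at most $k$. It follows that $\gamma$ is $1$-Lipschitz, as observed in~\cite{source}. Running times are for the real RAM. Hidden constants may depend on $d$ only where $d$ is declared fixed.

\subsection{Organization}

Section~\ref{sec:part} constructs the hierarchical partitions. Section~\ref{sec:alg} uses them to prove Theorems~\ref{thm:main} and~\ref{thm:mult}. Section~\ref{sec:lower} proves the three lower bounds, and Section~\ref{sec:concl} lists open problems.

\section{Hierarchical partitions with small interfaces}\label{sec:part}

In this section we show that, after a few targets are discarded, the points can be split recursively so that each cluster interacts with the rest through few points. All hidden constants in this section are absolute. We set $\kappa=C^dk$ for a sufficiently large absolute constant $C$.

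For any $p$, the set $\R^d\setminus\{p\}$ can be partitioned into $2^{O(d)}$ cones with apex $p$ and angular diameter at most $30^\circ$. By the law of cosines, for $x,x'\ne p$,
\begin{equation}\label{eq:cone}
\angle xpx'\le45^\circ\ \text{ and }\ \|x'-p\|<\sqrt2\,\|x-p\|
\quad\Longrightarrow\quad \|x-x'\|<\|x-p\|.
\end{equation}
The first lemma is standard~\cite{MTTV}.

\begin{lemma}\label{lem:ply}
Every point of $\R^d$ lies in at most $\kappa$ of the balls $B_x$. A set of diameter at most $hr$ meets at most $(h+2)^d\kappa$ of the balls $B_x$ with $\gamma(x)\ge r$.
\end{lemma}

\begin{proof}
Fix $p$ and one of its cones. Among the points of $X$ in this cone whose balls contain $p$, let $x$ be farthest from $p$. By~\eqref{eq:cone} all of them lie in the interior of $B_x$, so there are at most $k$. Summing over the cones, and adding one in case $p\in X$, gives the first claim. For the second, each ball in question contains a ball of radius $r$ that meets the set. These smaller balls lie in a common ball of radius $(h+2)r$ and cover no point more than $\kappa$ times. The claim follows by comparing volumes.
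\end{proof}

Fix a nonempty set of targets $T\subseteq X$, and let $V=N(T)$. We partition $T$ into \emph{groups} greedily. While some $c\in T$ is ungrouped, form a group $G$ from all ungrouped targets in $\ball(c,\gamma(c)/20)$, and set $c_G=c$ and $r_G=\gamma(c)$. Then $|G|\le k$. Since $\gamma$ is $1$-Lipschitz,
\begin{equation}\label{eq:group}
\gamma(x)\ge0.95\,r_G\ \text{ for all }x\in G,\qquad N(G)\subseteq\ball(c_G,1.1\,r_G).
\end{equation}
The trivial bound on $|N(G)|$ is $k^2$. The next lemma saves a factor of $k$ on average.

\begin{lemma}\label{lem:groups}
The balls $\ball(c_G,r_G/50)$ are pairwise disjoint, and $\sum_G|G|\cdot|N(G)|\le\kappa|V|$.
\end{lemma}

\begin{proof}
Suppose $G'$ is formed after $G$, and let $D=\|c_G-c_{G'}\|$. Then $r_G<20D$ and $r_{G'}\le r_G+D<21D$. So $(r_G+r_{G'})/50<D$, which gives disjointness.

For the sum, it suffices to show that for each $p\in V$, the groups with $p\in N(G)$ have total size at most $\kappa$. We count two kinds of groups separately.
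\begin{description}
\item[Case 1:] $\|c_G-p\|<r_G/2$. Then $2\gamma(p)/3<r_G<2\gamma(p)$. The disjoint balls of these groups have radius at least $\gamma(p)/75$ and lie in $\ball(p,2\gamma(p))$. Hence there are at most $150^d$ such groups, each of size at most $k$.

\item[Case 2:] $\|c_G-p\|\ge r_G/2$. Every $x\in G$ satisfies $\|x-c_G\|\le\|c_G-p\|/10$. Thus $\angle xpc_G<6^\circ$, and $\|x-p\|/\|c_G-p\|\in[0.9,1.1]$. Consider the groups of this kind whose centers lie in one cone at $p$. Take the one whose center is farthest from $p$, and a member $x$ of it with $p\in N(x)$. Any member $x'$ of any of these groups has $\angle xpx'<42^\circ$ and $\|x'-p\|\le\frac{11}{9}\|x-p\|$. By~\eqref{eq:cone}, $x'$ lies in the interior of $B_x$. So each cone contributes at most $k$.
\end{description}
The total is $2^{O(d)}k\le\kappa$.
\end{proof}

A \emph{split tree} is a binary tree whose nodes are subsets of $V$. The root is $V$ and the leaves are singletons. For a node $Q$, let $s(Q)$ be the longest side length of its smallest axis-parallel bounding box. An internal node $Q$ is divided into its two children by a hyperplane $H_Q$ that avoids $V$, is orthogonal to a longest side, and meets that side in its middle third. A target $x$ \emph{crosses} $Q$ if $N(x)$ meets both $Q$ and $V\setminus Q$. It is \emph{cut at} $Q$ if $N(x)$ meets $Q$ and has points on both sides of $H_Q$. A node counts as its own ancestor.

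\begin{lemma}\label{lem:tree}
Every split tree has the following properties.
\begin{description}
\item[(1)] For $x\in T$ and $r,\tau>0$, the sum of $r/s(Q)$ over the internal nodes $Q\supseteq N(x)$ with $r/s(Q)<\tau$ is at most $3d\tau$.
\item[(2)] If $x$ is cut at $Q$, then it is cut at an ancestor of $Q$ that contains $N(x)$.
\item[(3)] Each node $Q$ has a set of at most $2d$ ancestors such that every target crossing $Q$ is cut at one of them.
\end{description}
\end{lemma}

\begin{proof}
(1) Descend from a node $Q$. Sides never grow. As long as some side is longer than $2s(Q)/3$, the next split shortens one such side to at most $2s(Q)/3$. So $s$ shrinks to at most $2/3$ of its value every $d$ levels. The nodes containing $N(x)$ form a path, so the sum is at most $d\tau\sum_{j\ge0}(2/3)^j=3d\tau$.

(2) Take the lowest ancestor of $Q$ that contains $N(x)$.

(3) The set $Q$ is the intersection of $V$ with axis-parallel halfspaces defined by its ancestors, and at most $2d$ of these are needed. If $x$ crosses $Q$, then one point of $N(x)$ lies in all of them, and another lies outside one of them.
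\end{proof}

Given a set $T'\subseteq T$ of surviving targets, the \emph{interface} of a node $Q$ is
\[
I(Q)=Q\cap N(\{x\in T': x\text{ crosses }Q\}).
\]

\begin{lemma}[Partition with small interfaces]\label{lem:main}
For any $\theta\in(0,1]$ there are a split tree and a set $T'\subseteq T$ such that:
\begin{description}
\item[(1)] $|T\setminus T'|\le64d\theta(|T|+|V|)$.
\item[(2)] $|I(Q)|\le d^{O(d)}k/\theta^{d-1}$ for every node $Q$.
\end{description}
Given the sets $N(x)$, both can be computed deterministically in time polynomial in $d$, $k$ and $|T|$.
\end{lemma}

\begin{proof}
Give each group the weight $w_G=1+|N(G)|/\kappa$. For $x\in G$, write $w_x=w_G$ and $r_x=r_G$. By Lemma~\ref{lem:groups},
\begin{equation}\label{eq:weights}
\sum_{x\in T}w_x\le|T|+|V|.
\end{equation}
Heavier targets will be discarded more readily. There are two phases.

\emph{Phase 1: building the tree.}
We work from the top down. At a node $Q$ with $|Q|\ge2$, let $s=s(Q)$ and
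\[
A_Q=\{x\in T: N(x)\subseteq Q,\ r_x<\theta w_xs\},\qquad
\mathcal G_Q=\{G: r_G<s,\ N(G)\cap Q\ne\emptyset\}.
\]
The disjoint balls $\ball(c_G,r_G/50)$ with $G\in\mathcal G_Q$ lie in a ball of radius $(\sqrt d+2)s$. Therefore
\[
\sum_{G\in\mathcal G_Q}(r_G/s)^d\le\Psi:=\bigl(50(\sqrt d+2)\bigr)^d.
\]
Say that a hyperplane $H$ \emph{hits} $G$ if it meets $\ball(c_G,1.1r_G)$. Let $\Lambda(H)$ be the number of targets in $A_Q$ whose group is hit. Let $\Phi(H)$ be the sum of $(r_G/s)^{d-1}$ over the groups of $\mathcal G_Q$ that are hit. If $H$ is uniform in the middle third of a longest side, it hits $G$ with probability at most $7r_G/s$. By Markov's inequality, with probability at least $1/3$ we have both
\begin{equation}\label{eq:good}
\Lambda(H)\le21\sum_{x\in A_Q}r_x/s\qquad\text{and}\qquad\Phi(H)\le21\Psi.
\end{equation}
Both $\Lambda$ and $\Phi$ are step functions of the position of $H$, with $O(|T|)$ breakpoints. So a scan finds a hyperplane $H_Q$ that avoids $V$ and satisfies~\eqref{eq:good}. We discard the targets counted by $\Lambda(H_Q)$ and recurse. By Lemma~\ref{lem:tree}(1) and~\eqref{eq:weights}, the whole phase discards at most $21\sum_x3d\theta w_x\le63d\theta(|T|+|V|)$ targets.

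Suppose that $x\in G$ survives this phase and is cut at $Q$. Let $Q'$ be the ancestor from Lemma~\ref{lem:tree}(2). By~\eqref{eq:group}, $H_{Q'}$ hits $G$, so $x\notin A_{Q'}$. Hence $r_G\ge\theta w_Gs(Q')\ge\theta w_Gs(Q)$. Since $w_G\ge1$ and $d\ge2$,
\[
|N(G)|\le\kappa w_G\le\kappa w_G^{d-1}\le\kappa\theta^{1-d}\bigl(r_G/s(Q)\bigr)^{d-1}.
\]
If also $r_G<s(Q)$, then $G$ is counted in $\Phi(H_Q)$. By~\eqref{eq:good}, we obtain
\begin{equation}\label{eq:small}
\bigl|N(\{x\text{ surviving}: x\text{ is cut at }Q,\ r_x<s(Q)\})\bigr|\le21\Psi\kappa\,\theta^{1-d}.
\end{equation}

\emph{Phase 2: removing large neighborhoods.}
We visit the internal nodes with children before parents. At $Q$, let $T_Q$ be the set of currently surviving targets with $r_x\ge s(Q)$ and $N(x)\cap Q\ne\emptyset$. By~\eqref{eq:group} and Lemma~\ref{lem:ply}, $|T_Q|\le\kappa':=(2\sqrt d+2)^d\kappa$. If $|Q\cap N(T_Q)|>\kappa'/\theta$, we discard all of $T_Q$, and pay for it by charging $\theta$ to each point of $Q\cap N(T_Q)$. After this, no surviving target with $r_x\ge s(Q)$ has a neighbor in $Q$, so no point of $Q$ is charged again. Thus the phase discards at most $\theta|V|$ targets, and (1) holds for the final set $T'$ of survivors.

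At the end, for every internal node $Q$, the survivors with $r_x\ge s(Q)$ have at most $\kappa'/\theta$ neighbors in $Q$ altogether. Combining this with~\eqref{eq:small}, the survivors cut at $Q$ have at most $21\Psi\kappa\theta^{1-d}+\kappa'/\theta$ neighbors in $Q$. By Lemma~\ref{lem:tree}(3), every interface has at most $2d$ times this size. This proves (2).
\end{proof}

\section{Poisoning $k$-NN}\label{sec:alg}

We first show that the problem can be solved exactly when the interfaces are small.

\begin{lemma}\label{lem:dp}
Suppose we are given a split tree for $V=N(T)$ and a set $T'\subseteq T$ for which all interfaces have size at most $W$. In time $4^W(k|T|)^{O(1)}$ we can compute, for every $0\le j\le|V|$, a $j$-poison $Y\subseteq V$ that maximizes $\corruption(T',Y)$.
\end{lemma}

\begin{proof}
For a node $Q$, a set $Z\subseteq I(Q)$ and an integer $j$, consider the sets $Y\subseteq Q$ with $|Y|=j$ and $Y\cap I(Q)=Z$. Let $F_Q(Z,j)$ be the largest number of targets $x\in T'$ with $N(x)\subseteq Q$ that such a set corrupts, or $-\infty$ if there is no such set. At a leaf we try both choices of $Y$.

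Let $Q$ have children $Q_1,Q_2$, and put $J=I(Q_1)\cup I(Q_2)$. Then $I(Q)\subseteq J$. Also, if $x\in T'$ and $N(x)$ lies in $Q$ but in neither child, then $N(x)\subseteq J$. So the number of corrupted targets of this last kind is a function $g(Y\cap J)$. Therefore
\[
F_Q(Z,j)=\max\bigl\{F_{Q_1}(Z_1,j_1)+F_{Q_2}(Z_2,j_2)+g(Z_1\cup Z_2)\bigr\},
\]
where the maximum is over $j_1+j_2=j$ and $Z_i\subseteq I(Q_i)$ with $(Z_1\cup Z_2)\cap I(Q)=Z$. The optimum for budget $j$ is $\max_{j'\le j}F_V(\emptyset,j')$, and backtracking gives the poison.
\end{proof}

To make the running time nearly linear, we apply this lemma only to small pieces of the input. We find the pieces with the following result of Eppstein, Miller and Teng.

\begin{lemma}[\cite{EMT}]\label{lem:sep}
For fixed $d$ there is $\beta<1$ with the following property. Given $t$ balls in $\R^d$ that cover no point more than $\kappa$ times, one can find in deterministic time $O(t)$ a sphere that meets $O(\kappa^{1/d}t^{1-1/d})$ of them and has at most $\beta t$ of them on either side.
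\end{lemma}

\subsection{The main poisoning algorithm}

Fix $d$. Let $t_0=\lceil C'\kappa/\eps^d\rceil$, where $C'=C'(d)$ is sufficiently large, and let $\theta=\eps/(400d)$.

\medskip\noindent\textbf{Algorithm \Alg:}
\begin{description}
\item[Step 1.] Compute all sets $N(x)$. Apply Lemma~\ref{lem:sep} to the balls $B_x$, discard the targets whose balls meet the sphere, and recurse on each side that has more than $t_0$ balls. (If $n\le t_0$, make no cut.) This leaves sets of targets $T_1,\dots,T_\ell$, each of size at most $t_0$. The sets $V_i=N(T_i)$ are pairwise disjoint.

\item[Step 2.] For each $i$, apply Lemma~\ref{lem:main} to $T_i$ and $\theta$, obtaining $T_i'$. Then use Lemma~\ref{lem:dp} to compute
\[
f_i(j)=\max\{\corruption(T_i',Y): Y\subseteq V_i,\ |Y|\le j\},\qquad 0\le j\le|V_i|.
\]

\item[Step 3.] Choose budgets $j_i$ with $\sum_ij_i\le m$, as follows. If $n<3t_0/\eps$, maximize $\sum_if_i(j_i)$ exactly with the knapsack dynamic program. Otherwise, compute the upper concave envelope of each $f_i$, and sort the maximal segments of all envelopes by decreasing slope. Start with all $j_i=0$ and take the segments in order, moving the corresponding $j_i$ to the right end of each. Stop before the first segment that would exceed the budget. In both cases, output the union $Y$ of the poisons that attain the values $f_i(j_i)$.
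\end{description}

\begin{lemma}\label{lem:corr}
$\corruption(X,Y)\ge\OPT_m(X)-\eps n$.
\end{lemma}

\begin{proof}
When Step~1 splits a family of $t$ balls, charge $O((\kappa/t)^{1/d})$ to each of them. The sizes $t$ at which a given ball is charged decrease geometrically and exceed $t_0$. So Step~1 discards $O((\kappa/t_0)^{1/d})\,n\le\eps n/3$ targets. The sets $T_i$ are disjoint, and so are the sets $V_i$. Hence Step~2 discards at most $128d\theta n\le\eps n/3$ targets. Restricting an optimal poison to the sets $V_i$ now gives feasible budgets with $\sum_if_i(j_i)\ge\OPT_m(X)-2\eps n/3$.

It remains to bound the loss in the second case of Step~3. Each chosen $j_i$ is a vertex of its envelope, where the envelope equals $f_i$. Spending the remaining budget on a fraction of the next segment, if there is one, would maximize the sum of the envelopes over real budgets. That maximum is at least the best value of $\sum_if_i(j_i)$. The omitted segment rises by at most $t_0\le\eps n/3$.
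\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:corr} gives the guarantee. The neighbors can be found in time $O(kn+n\log n)$~\cite{CK}, and the recursion of Step~1 takes time $O(n\log n)$. Step~2 spends time $2^{O(k/\eps^{d-1})}(kt_0)^{O(1)}=2^{O(k/\eps^{d-1})}$ on each of at most $n$ sets. Step~3 takes time $(k/\eps)^{O(1)}$ in the first case and $O(n\log n)$ in the second.

If $d$ is not fixed, find the neighbors by brute force, and apply Lemmas~\ref{lem:main} and~\ref{lem:dp} directly to $T=X$ with the same $\theta$.
\end{proof}

\subsection{The poisoning algorithm with relative error}

To get a relative error we need each individual target to survive with probability at least $1-\eps$. We therefore drop the weights and choose the tree at random.

\begin{proof}[Proof of Theorem~\ref{thm:mult}]
Let $T=X$ and $\theta=\eps/(18d)$. Build a split tree by choosing each $H_Q$ uniformly in the middle third of a longest side. Discard $x$ if it is cut at a node $Q\supseteq N(x)$ with $\gamma(x)<\theta s(Q)$. Conditioned on the choices above such a node, $x$ is cut there with probability at most $6\gamma(x)/s(Q)$. By Lemma~\ref{lem:tree}(1), these bounds sum to at most $18d\theta=\eps$ in every outcome. So $x$ is discarded with probability at most $\eps$, and a fixed optimal poison corrupts at least $(1-\eps)\OPT_m(X)$ survivors in expectation. It suffices to solve the problem exactly for the survivors.

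By Lemma~\ref{lem:tree}(2), a survivor cut at $Q$ has $\gamma(x)\ge\theta s(Q)$. By Lemma~\ref{lem:ply}, only $O(k)$ of these targets have $\gamma(x)\ge s(Q)$. The balls of the others meet $H_Q$ inside a fixed $(d-1)$-dimensional cube of side $5s(Q)$. This cube is covered by $O(\theta^{1-d})$ sets of diameter $\theta s(Q)$, each of which meets $O(k)$ of the balls, again by Lemma~\ref{lem:ply}. By Lemma~\ref{lem:tree}(3), every node is therefore crossed by $O(k/\eps^{d-1})$ survivors.

Now run the dynamic program of Lemma~\ref{lem:dp} with a different state. For $Y\subseteq Q$, record $|Y|$, and record $|Y\cap N(x)|$ for each survivor $x$ crossing $Q$. The states of two children $Q_1,Q_2$ determine the state of their parent $Q$. They also determine the outcome for each survivor whose neighborhood lies in $Q$ but in neither child. The work at $Q$ is $|Q_1||Q_2|(k+1)^{O(k/\eps^{d-1})}$, and the products $|Q_1||Q_2|$ sum to at most $\binom n2$. Building the tree and the lists of crossing targets takes time $O(kn^2)$.
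\end{proof}

\section{Lower bounds}\label{sec:lower}

All our reductions are from Max-Cut, and allow every label to be flipped. For a graph $\mathcal H$, let $\uncut(\mathcal H)$ be the least number of edges left uncut by a bipartition. The reductions of Papadimitriou and Yannakakis~\cite{PY} from Max-3SAT to bounded-degree Max-Cut have linear size, which gives the following standard fact.

\begin{lemma}\label{lem:gap}
Assume Gap-ETH. There are constants $\Delta\ge3$ and $\delta,c_0>0$ such that no randomized algorithm with running time $O(2^{c_0\nu})$, given an integer $\mu$ and a simple graph $\mathcal H$ with $\nu$ vertices and degrees at most $\Delta$, distinguishes $\uncut(\mathcal H)\le\mu$ from $\uncut(\mathcal H)\ge\mu+\delta\nu$.
\end{lemma}

Write $y_p\in\{\pm1\}$ for the original labels and $z_p$ for the poisoned ones. Let $S(x)=\sum_{p\in N[x]}z_p$, which is even. The point $x$ is corrupted when $y_x(S(x)-z_x)<0$. Equivalently,
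\begin{equation}\label{eq:rule}
y_xS(x)<0,\qquad\text{or}\qquad S(x)=0\text{ and $x$ is not flipped.}
\end{equation}
A \emph{probe} is a pair of points with opposite labels and the same set $N[\cdot]$, and hence the same sum $S$. By~\eqref{eq:rule}, both points are corrupted exactly when $S=0$ and neither is flipped. If $S\ne0$, exactly one is corrupted. So a probe tests the equation $S=0$.

\subsection{The lower bound in fixed dimension}

Fix $d\ge2$, and let $L\ge2$. Let $\Gamma$ be the grid $[L]^d$, scaled by $4$, with every edge subdivided once. Its vertices are the \emph{corners} $4a$, for $a\in[L]^d$, and the \emph{midpoints}. Its edges have length $2$. Give each vertex a direction
\[
\omega(4a)=((-1)^{a_1a_2},1,\dots,1),\qquad \omega(v)=(1,\dots,1)\ \text{ for midpoints }v.
\]
The \emph{sign} of an edge $vv'$ parallel to the basis vector $e_i$ is $\omega_i(v)\omega_i(v')$.

A \emph{link system of load $M$} consists of $\pm1$ variables placed at vertices of $\Gamma$, and a simple graph of \emph{links} on the variables with degrees at most $\Delta$. Each link joins variables at the two ends of an edge of $\Gamma$, and is \emph{satisfied} if their product equals the sign of that edge. Each vertex holds at most $M$ variables, and each edge carries at most $M$ links.

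\begin{lemma}\label{lem:route}
Let $\lambda\ge1$ be an integer, and let $\mathcal H$ have at most $\lambda L^{d-1}$ vertices and degrees at most $\Delta$. In polynomial time we can build a link system of load $O(\lambda)$ in which the least possible number of violated links is $\uncut(\mathcal H)$.
\end{lemma}

\begin{proof}
Place at most $\lambda$ vertices of $\mathcal H$ at each point of the face $[L]^{d-1}\times\{1\}$, and orient the edges arbitrarily. They form a bipartite multigraph of degree at most $\Delta\lambda$ between two copies of the face. By K\H{o}nig's edge coloring theorem, it is covered by $\Delta\lambda$ permutations of the face.

We route each permutation in the classical way~\cite{AB}. A permutation of $[L]^h$ is a product of $2h-1$ permutations that each change only one coordinate. To see this, properly color with $L$ colors the edges of the $L$-regular bipartite multigraph that joins the source line of each token, in direction $h$, to its destination line. Move each token along its line to the layer given by its color, recurse within the layers, and finish along the destination lines. To realize a permutation of the face that changes only coordinate $i$, lift the token at $a$ to height $a_i$, move it along axis $i$, and lower it. This visits each grid point $O(1)$ times. We obtain a walk in $\Gamma$ for every edge of $\mathcal H$, with $O(\lambda)$ visits to each vertex in total.

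The product of the signs from $4a$ to $4(a+e_i)$ is $(-1)^{a_2}$ if $i=1$, and is $1$ otherwise. So the product around any grid square spanned by $e_1,e_2$ is $-1$. Add one or two trips around such a square at the start of each walk, so that its sign product becomes $-1$. The load remains $O(\lambda)$.

Use one variable for each vertex of $\mathcal H$, a fresh variable for each interior position of each walk, and a link for each step. The links of a walk can all be satisfied if its end variables differ. Otherwise at least one is violated, and one violation suffices.
\end{proof}

\begin{lemma}[Geometric realization]\label{lem:gadget}
Given a link system of load $M$, let $P=(\Delta+1)M+1$, and let $k\ge4P+32dM$ be odd. In time polynomial in $k$ and $L$ we can build a labeled set $X\subset\mathbb Q^d$ of $n=O(kL^d)$ points such that $n-\OPT_n(X)$ is the least possible number of violated links.
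\end{lemma}

\begin{proof}
Let $K=k+1$ and $\eta=\eta_0/K^2$, where $\eta_0=\eta_0(d)>0$ is a sufficiently small rational.

\emph{The clusters.}
The set $X$ consists of clusters, each lying within distance $O(\eta K)<1/100$ of a \emph{site}. Indices of basis vectors are taken modulo $d$.
\begin{itemize}
\item Each vertex $v$ of $\Gamma$ is the site of a \emph{register}. It consists of the points $v+\eta t\,\omega(v)$, for $t\in[2P]$, all labeled $+1$. For each $j\in[P]$, the points $t=2j-1$ and $t=2j$ form a \emph{slot}, whose \emph{value} is the poisoned label of the point $t=2j-1$.

\item Each vertex $v$ has a \emph{sink} of $K$ points labeled $+1$. Its site is $v+\frac{11}{10}(e_1+e_2)$ if $v$ is a corner, and $v+\frac12e_{i+1}$ if $v$ is the midpoint of a grid edge parallel to $e_i$.

\item Each edge of $\Gamma$ joins a corner $v$ to a midpoint $v'=v+2\sigma e_i$, with $\sigma=\pm1$. If it carries $\ell$ links, it has a \emph{gate} of $8\ell$ points, specified below, with site $g=v+\sigma e_i$. Define the unit vectors
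\[
u_1=-\sigma e_i,\qquad u_2=\sigma e_i,\qquad u_3=\tfrac35\sigma e_i+\tfrac45e_{i+1}.
\]
The edge also has a \emph{ballast} with site $g+u_3$. It consists of the points $g+(1+\eta t)u_3$, for $t\in[K]$, labeled $(-1)^t$.
\end{itemize}
The sites are distinct points of $\frac1{10}\mathbb Z^d$. Hence, if $x$ is in a sink or a ballast, then $N[x]$ is its own cluster. The coordinates also give the following two facts.
\begin{description}
\item[(a)] The sites $v=g+u_1$, $v'=g+u_2$ and $g+u_3$ are at distance $1$ from $g$. All other sites are at distance at least $1.1$. Indeed, corner sinks differ from $g$ by at least $1.1$ in one of the first two coordinates, midpoint sinks are at distance at least $\sqrt{5/4}$, and the remaining sites are at distance at least $1.4$.
\item[(b)] A corner is at distance less than $1.56$ from its sink, and more than $1.78$ from all other sites except the gates of its edges. A midpoint is at distance $0.5$ from its sink, and more than $0.89$ from all other sites.
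\end{description}
By (b), if $x$ is in the register at $v$, then $N[x]$ lies in this register, its sink, and at most $2d$ gates. So at most $2P+16dM<K/2$ points of $N[x]$ lie outside the sink.

\emph{Reading prefixes.}
Fix an edge. Order each of its two registers, and its ballast, by distance from $g$. We claim that for any integers $0\le t_1,t_2\le2P$ and $0\le t_3\le K$ with $t_1+t_2+t_3=K-8\ell$, we can place a gate point $x$ so that $N[x]$ consists of the gate and the first $t_1$, $t_2$ and $t_3$ points of these three clusters.

Note that $\langle u_1,\omega(v)\rangle$ and $\langle u_2,\omega(v')\rangle$ are $\pm1$. So for $\|\xi\|=O(K)$, the distance from $g+\eta\xi$ to the $t$-th point of the cluster at $g+u_h$ is
\[
1+\eta\bigl(t+o_h-\langle u_h,\xi\rangle\bigr)+O(\eta^2K^2),
\]
where the offset $o_h\in\{0,-2P-1\}$ depends only on $h$. The vectors $u_1,u_2,u_3$ are affinely independent, so the equations
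\[
\tau+\langle u_h,\xi\rangle=t_h+o_h+\tfrac12,\qquad h=1,2,3,
\]
have a rational solution with $|\tau|,\|\xi\|=O(K)$. For small $\eta_0$ the error term is less than $\eta/4$ in absolute value. Let $x$ be any point within $\eta/4$ of $g+\eta\xi$. By (a), $\ball(x,1+\eta\tau)$ contains exactly the gate and the three prefixes. These are $K$ points, which proves the claim. Placing two such points with opposite labels gives a \emph{probe of type} $(t_1,t_2,t_3)$. The freedom in $x$ lets us keep all points distinct.

\emph{Encoding the links.}
We assign the variables at each vertex to distinct slots of its register. Suppose a link uses the $p$-th and $q$-th slots of its two registers, counted from its gate. Call $p+q$ its \emph{index}. We require that links on the same edge have distinct indices. This can be arranged greedily. A new variable must avoid at most $M$ occupied slots, and at most $M$ further slots for each of its at most $\Delta$ links to earlier variables. Two links of the new variable on the same edge have distinct indices automatically, because their other ends occupy distinct slots. Since $P>(\Delta+1)M$, some slot is available.

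For each link let $a=2p-2$, $b=2q-2$ and $c=K-8\ell-a-b-2$. Then $c$ is even and $0\le c\le K-2$. We give the link four probes, of types
\begin{equation}\label{eq:probes}
(a,b,c+2),\qquad(a+2,b,c),\qquad(a,b+2,c),\qquad(a+1,b+1,c).
\end{equation}
These probes make up the gates. The link \emph{owns} points $c+1$ and $c+2$ of the ballast. Since indices are distinct, different links own disjoint pairs.

Let $(\alpha_1,\alpha_2)$ and $(\beta_1,\beta_2)$ be the poisoned labels in the two slots of a link, in order of distance from $g$. Suppose $\alpha_1+\alpha_2=\beta_1+\beta_2=0$. Then $\alpha_1$ and $\beta_1$ are the values of the slots multiplied by $\langle u_1,\omega(v)\rangle$ and $\langle u_2,\omega(v')\rangle$, respectively. The product of these two factors is minus the sign of the edge. So in this case
\begin{equation}\label{eq:link}
\text{the slot values satisfy the link}\iff\alpha_1+\beta_1=0.
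\end{equation}

\emph{From an assignment to a poison.}
Flip all sinks. Flip exactly one point in every slot, so that the slot of each variable has the assigned value. Flip nothing else. Points in sinks and registers have label $+1$ and $S<0$. Points in ballasts are unflipped and have $S=0$. By~\eqref{eq:rule}, all these points are corrupted. Every gate sums to zero, and so does every even prefix of a register or a ballast. Hence the first three probes in~\eqref{eq:probes} have $S=0$, and the fourth has $S=\alpha_1+\beta_1$. By~\eqref{eq:link}, exactly one point is left uncorrupted for each violated link.

\emph{From a poison to an assignment.}
Given any poison, assign to each variable the value of its slot. Suppose that all eight probe points of a link are corrupted, and that neither point it owns is flipped. Then its four probes have $S=0$, and its owned pair sums to zero. Subtracting the first equation from the other three gives
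\[
\alpha_1+\alpha_2=\beta_1+\beta_2=\alpha_1+\beta_1=0,
\]
so the link is satisfied. Thus every violated link has an uncorrupted probe point or owns a flipped point.

Now consider one ballast. If its sum is nonzero, then $K/2$ of its points are uncorrupted, and it has at most $K/2$ owned pairs. If its sum is zero, every flipped point in it is uncorrupted. In both cases it has at least as many uncorrupted points as owned pairs containing a flip. So the number of violated links is at most the number of uncorrupted points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $k_0$ so that for all $k\ge k_0$, the load that Lemma~\ref{lem:route} gives for $\lambda=\lfloor k/k_0\rfloor$ meets the hypothesis of Lemma~\ref{lem:gadget}. Let $A$ be a large integer, and let $\eps_0=(2k_0/A)^{1/(d-1)}$.

Given an instance $(\mathcal H,\mu)$ of Lemma~\ref{lem:gap} with $\nu$ large, let $(k,\eps)=(k_t,\eps_t)$ for $t=A\nu$. Let $\lambda=\lfloor k/k_0\rfloor$ and $L=\lceil(\nu/\lambda)^{1/(d-1)}\rceil+1$. Since $k\le2A\nu$, Lemmas~\ref{lem:route} and~\ref{lem:gadget} produce in time $\nu^{O(1)}$ a set $X$ with $n-\OPT_n(X)=\uncut(\mathcal H)$. We have $\nu/\lambda\le2k_0\nu/k\le(\eps_0/\eps)^{d-1}$, and so $\eps L\le3\eps_0$. Hence
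\[
\eps n=O(\eps kL^d)=O\Bigl(\frac{k}{\eps^{d-1}}(\eps L)^d\Bigr)=O(A\eps_0^d\,\nu)=O(k_0\eps_0\,\nu),
\]
with hidden constants independent of $A$. Fix $A$ large enough that $3\eps n<\delta\nu$.

Run the supposed algorithm on $X$ with $m=n$, and let $U$ be the number of points left uncorrupted. We always have $U\ge\uncut(\mathcal H)$. By Markov's inequality, $U<\uncut(\mathcal H)+\delta\nu$ with probability at least $2/3$. So testing whether $U<\mu+\delta\nu$ solves the problem of Lemma~\ref{lem:gap} in time $2^{2cA\nu}\nu^{O(1)}$. For $c=c_0/(4A)$ this is a contradiction.
\end{proof}

\subsection{The lower bound in growing dimension}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Let $\mathcal H$ be as in Lemma~\ref{lem:gap}. Let $D$ be the least integer with $D^{D/4}\ge\nu$, and identify the vertices of $\mathcal H$ with distinct points of $[\lceil D^{1/4}\rceil]^D$. Orient the edges, and color them properly with $2\Delta$ colors. Let $e_a,e'_a$, for $a\in[2\Delta]$, be the standard basis of $\R^{4\Delta}$. Draw an edge $uv$ of color $a$ in $\R^D\times\R^D\times\R^{4\Delta}$ as the path of five segments
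\[
(u,u,0)\to(u,u,e_a)\to(u,v,e_a)\to(u,v,e_a')\to(v,v,e_a')\to(v,v,0).
\]
Each segment has length between $1$ and $O(D^{3/4})$.

Any two segments either meet at a right angle at a common endpoint, or are at distance at least $1/2$. Within one path this is immediate. For paths of different colors, the third blocks are orthogonal, and have norm at least $1/\sqrt2$ except on end segments. End segments at different vertices differ in the first block, and those at the same vertex are orthogonal. Finally, consider the $i$-th and $j$-th segments, with $i\le j$, of two paths of the same color. These paths come from vertex-disjoint edges. The segments are separated by the first block if $j\le3$ or $(i,j)=(1,5)$, by the second block if $i\ge3$, and by the third block otherwise.

Divide each segment, of length $h$, into $\lceil4h\rceil$ or $\lceil4h\rceil+1$ equal \emph{steps}, so that every path has an odd number of steps. Steps have length between $1/6$ and $1/4$. The resulting subdivision of $\mathcal H$ has the same value of $\uncut$. Add one more dimension, with basis vector $e_0$, and let $\eta=1/100$. At each vertex $p$ of the subdivision, place the four points $p+j\eta e_0$, for $j=0,1,2,3$, labeled $+1$. At the midpoint $g$ of each step, place $g$ and $g-\eta e_0$ with opposite labels.

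With $k=3$, the four points at a vertex are one another's neighbors. The two points on a step $pq$ of length $h$ form a probe whose other neighbors are $p$ and $q$. This is because all other vertices and midpoints are at distance at least $\sqrt{h^2/4+1/144}$ from $g$, and $\eta<1/12$. Both points of this probe can be corrupted only if $z_p\ne z_q$. So at least $\uncut(\mathcal H)$ points are always uncorrupted. Conversely, flip all points with $j\ge1$, set the labels $z_p$ according to an optimal cut, and flip no probe. This leaves exactly $\uncut(\mathcal H)$ points uncorrupted.

The dimension is $d=2D+4\Delta+1$, so $d\log d=O(\log\nu)$. Also $n=O(\nu D^{3/4})$, so $\eps n=n/d=o(\nu)$. As in the proof of Theorem~\ref{thm:lower}, the supposed algorithm would solve the problem of Lemma~\ref{lem:gap}, now in time $2^{\nu^{o(1)}}$.
\end{proof}

\subsection{The lower bound with train and test datasets}

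Here the neighbors of each test point are taken from $X_{train}$. We use the classical fact that points on two skew lines have quadratically many Delaunay edges.

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Take a graph with vertex set $[\nu]$, edge set $E$, and maximum cut of size $M\ge|E|/2$. Replace each edge by two opposite arcs, and number the arcs. The training points are $a_i=(i,0,0)$ for each vertex $i$, and $b_j^\pm=(0,3j\pm\frac12,1)$ for each arc $j$. Their labels are arbitrary, and $m=|X_{train}|$.

Let $x_{ij}=(i,3j,h)$, where $h=(i^2-9j^2+1)/2$, so that $R:=9j^2+h^2=i^2+(h-1)^2$. The squared distance from $x_{ij}$ to $a_{i'}$ is $R+(i-i')^2$, and to $(0,t,1)$ it is $R+(3j-t)^2$. Hence its three nearest training points are $a_i$, $b_j^+$ and $b_j^-$. If arc $j$ goes from $i$ to $i'$, add the test point $x_{ij}$ with label $-1$ and the test point $x_{i'j}$ with label $+1$.

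If $b_j^+$ and $b_j^-$ get equal labels, exactly one of these two test points is corrupted. If they get different labels, both test points are corrupted exactly when $z_{a_i}=1$ and $z_{a_{i'}}=-1$. So once the labels of the points $a_i$ are fixed, the best corruption is $2|E|$ plus the size of the cut they define. The optimum is $2|E|+M$, and $|X_{test}|=4|E|\le8M$.

Suppose the expected error is at most $|X_{test}|/200\le M/25$. By Markov's inequality, with probability at least $1/5$ we get a cut of size at least $0.95M$. But approximating Max-Cut within any constant factor greater than $16/17$ is NP-hard~\cite{hastad}.
\end{proof}

\section{Conclusion}\label{sec:concl}

Under Gap-ETH, the best possible exponent for additive $k$-NN poisoning in fixed dimension $d\ge2$ is $\Theta(k/\eps^{d-1})$. We do not know whether the extra factor $\log k$ is necessary for a relative error, or whether Theorem~\ref{thm:lower} extends to every odd $k\ge3$. Our results also leave open the problem with separate training and test sets in the plane.

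\end{document}
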